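# Kernel Neural Networks as Columns of Their Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei, Jin, Barzilay and Jaakkola (2017) proved that the states of their deep sequence and graph networks lie in the reproducing kernel Hilbert spaces of recursively defined kernels. Their proof builds a feature map and a representing vector for every state, separately for each architecture. We give a shorter proof that builds neither. Add one point to the input space and run the recursion that defines the kernel. The result is again a kernel, and its new column is the network state. Since a column of a kernel lies in its Hilbert space, the theorem follows, for sequences and graphs alike.

## 1 Introduction

One way to understand a neural architecture is to place the functions it computes inside a reproducing kernel Hilbert space (RKHS). This has been done for feed-forward networks (Zhang et al., 2016) and convolutional networks (Bietti & Mairal, 2019). For structured inputs, Lei et al. (2017) derived recurrent modules from string and random walk kernels. Their main result is that every state of a deep stack of these modules lies in the RKHS of a deep kernel that does not depend on the weights. It has a sequence version and a graph version (their Theorems 2 and 4), each preceded by an exact formula for one layer (their Theorems 1 and 3).

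The original proof writes each state as an explicit inner product. For sequences, it unrolls the network over all $n$-grams and pulls the weights back through a possibly infinite matrix of earlier representing vectors. For graphs, it builds feature maps and representing vectors by a nested induction, and then introduces a reference chain to handle pooling.

These constructions can be dropped. A function $f$ lies in the RKHS of $K$ exactly when the bordered matrix

$$
\begin{pmatrix} K & f\\ f^{\top} & c\end{pmatrix} \tag{1}
$$

is positive semidefinite for some number $c$. Feed such matrices to the kernel recursion. The large block computes the deep kernel, the border computes the network, and positive semidefiniteness is preserved throughout. So the reason that the deep kernel is a kernel at all is also the reason that its RKHS contains the network.

The resulting proof has three advantages:

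- One short lemma covers sequences and graphs, including both the additive and the multiplicative graph module.
- The network is never unrolled, and no representing vectors are tracked.
- Besides the hypothesis on the activation, it uses only the description of an RKHS by a feature map and the elementary closure rules for kernels.

We prove all four theorems and keep their original numbers. The next two sections give the statements, and the supplementary material gives complete proofs.

## 2 From One Extra Point to Sequence NNs

**Notations** A *kernel* on a set $X$ is a symmetric function $K:X\times X\to\mathbb R$ whose finite Gram matrices are positive semidefinite. Equivalently, $K(p,q)=\langle\phi(p),\phi(q)\rangle$ for a *feature map* $\phi$ into a real Hilbert space $H$. For every such $\phi$, the RKHS of $K$ is the vector space

$$
\mathcal H(K)=\{\langle\phi(\cdot),w\rangle : w\in H\},
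$$

and the norm of a function is the least norm of a $w$ representing it (Steinwart & Christmann, 2008, Theorems 4.16 and 4.21). Lei et al. use RKHS membership in this same sense.

An *aggregator* $A$ takes functions on one set to functions on a possibly different set by finite weighted sums. It acts on a kernel by acting on both arguments:

$$
(Af)(p)=\sum_q a(p,q)f(q),\qquad A[K](p,p')=\sum_{q,q'}a(p,q)\,a(p',q')\,K(q,q').
$$

Products of functions and of kernels are pointwise. The decay factor is a constant $\lambda\ge0$, and $0^0=1$.

**String Kernel** Let $X$ be the set of non-empty finite sequences of vectors in $\mathbb R^d$, and write $\mathbf x_{1:t}$ for a prefix of $\mathbf x$. The $j$-gram kernel over a base kernel $B$ on $X$ is

$$
K_j(\mathbf x,\mathbf y)=\sum_{\substack{1\le a_1<\dots<a_j\le|\mathbf x|\\ 1\le b_1<\dots<b_j\le|\mathbf y|}}
\lambda^{|\mathbf x|-a_1-j+1}\,\lambda^{|\mathbf y|-b_1-j+1}\prod_{r=1}^jB(\mathbf x_{1:a_r},\mathbf y_{1:b_r}). \tag{2}
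$$

The ordinary string kernel has the base kernel $B_0(\mathbf x,\mathbf y)=\langle\mathbf x_{|\mathbf x|},\mathbf y_{|\mathbf y|}\rangle$, which compares last tokens.

**String Kernel NNs** A layer reads vectors $\mathbf z[1],\mathbf z[2],\dots$, starts from $\mathbf c_j[0]=0$, and computes

$$
\begin{aligned}
\mathbf c_1[t]&=\lambda\,\mathbf c_1[t-1]+\mathbf W^{(1)}\mathbf z[t],\\
\mathbf c_j[t]&=\lambda\,\mathbf c_j[t-1]+\mathbf c_{j-1}[t-1]\odot\mathbf W^{(j)}\mathbf z[t],\qquad 1<j\le n.
\end{aligned} \tag{3}
$$

In the first layer, $\mathbf z[t]=\mathbf x_t$. A state at time $t$ depends only on $\mathbf x_{1:t}$, so each of its coordinates is a function on $X$. We write $c_{j,i}$ for the function $\mathbf x_{1:t}\mapsto\mathbf c_j[t][i]$, and do likewise for other states.

### 2.1 Single Layer as a Kernel Column

Let $\mathbf w_{i,j}$ be the reference sequence formed by the $i$-th rows of $\mathbf W^{(1)},\dots,\mathbf W^{(j)}$.

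**Theorem 1.** *In the first layer, with base kernel $B_0$,*

$$
\mathbf c_j[t][i]=K_j(\mathbf x_{1:t},\mathbf w_{i,j})\qquad\text{for all } i,j,t.
$$

Thus a first-layer state is the column of the kernel at an actual sequence. In deeper layers, an added point will take the place of this sequence.

**Non-linear Activations** We make the same assumption on the activation $\sigma$ as Lei et al. do in their Appendix C. On each feature space $H$ to which it is applied, there are maps $\phi_\sigma,\psi$ into a Hilbert space such that

$$
\sigma(\langle z,w\rangle)=\langle\phi_\sigma(z),\psi(w)\rangle . \tag{4}
$$

If $K$ has feature map $\phi$, the post-activation kernel $K_\sigma$ is the kernel with feature map $\phi_\sigma(\phi(\cdot))$. When $\phi_\sigma$ is defined on only part of $H$, the inputs must be restricted so that $K_\sigma$ exists. Our proofs apply to any prefix-closed set of sequences and any family of graphs.

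The next statement confirms (4) for polynomials and sigmoids. The proofs of the theorems do not depend on it.

**Proposition 1.**

*(a) Let $\sigma(t)=\sum_m\beta_mt^m$ converge for all $t$, as for a polynomial or the erf sigmoid. Then (4) holds on all of $H$ for the kernel $\sum_m|\beta_m|\langle z,z'\rangle^m$. It also holds, for $\|z\|^2<2$ and all $w$, for the inverse-polynomial kernel $1/(2-\langle z,z'\rangle)$.*

*(b) For the logistic sigmoid, maps satisfying (4) exist on every separable Hilbert space.*

Lemma 1 of Lei et al. proposes the inverse-polynomial kernel for sigmoids too. For the logistic sigmoid with large weights that choice fails (Section F), so part (b) uses another kernel.

### 2.2 Deep Networks as Columns of Deep Kernels

An *expression* is a finite formula built from variables by the operations in the table below. It can be evaluated on functions, written $E(f_1,\dots,f_m)$, or on kernels, written $E[K_1,\dots,K_m]$.

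| Operation | On functions | On kernels |
|---|---|---|
| sum | $f+f'$ | $K+K'$ |
| product | $ff'$ | $KK'$ |
| scaling by $\lambda\ge0$ | $\lambda f$ | $\lambda K$ |
| aggregation | $Af$ | $A[K]$ |
| activation | $\sigma(f)$ | $K_\sigma$ |

Evaluating an expression on the bordered matrices (1) gives the one lemma we need.

**Lemma 1.** *If $f_r\in\mathcal H(K_r)$ for $r=1,\dots,m$, then $E[K_1,\dots,K_m]$ is a kernel and its RKHS contains $E(f_1,\dots,f_m)$.*

Now stack $L$ layers, each with its own weights. Put $\mathbf h^{(0)}[t]=\mathbf x_t$. Layer $l$ runs (3) on $\mathbf z=\mathbf h^{(l-1)}$ and outputs

$$
\mathbf h^{(l)}[t]=\sigma\Big(\sum_{j\in J}\alpha^{(l)}_j\mathbf c^{(l)}_j[t]\Big),\qquad n\in J\subseteq\{1,\dots,n\}.
$$

The standard output $\sigma(\mathbf c_n^{(l)}[t])$ has $J=\{n\}$, and a larger $J$ allows linear combinations of states. On the kernel side, put $K^{(0)}_\sigma=B_0$. Let $K^{(l)}_j$ be (2) with base kernel $K^{(l-1)}_\sigma$, and let $K^{(l)}=\sum_{j\in J}K^{(l)}_j$.

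**Theorem 2.** *For all weights, all $l=1,\dots,L$ and all coordinates $i$:*

*(i) $c^{(l)}_{j,i}\in\mathcal H(K^{(l)}_j)$ for every $j$. Every linear combination of the $c^{(l)}_{j,i}$ with $j\in J$, in particular $c^{(l)}_{n,i}$, lies in $\mathcal H(K^{(l)})$.*

*(ii) $h^{(l)}_i\in\mathcal H(K^{(l)}_\sigma)$.*

The reason is that (2) and (3) are the two evaluations of a single expression.

## 3 From One Extra Point to Graph NNs

The argument carries over to graphs with a change of aggregators.

**Notations** Graphs are finite, and each vertex $v$ has a feature vector $\mathbf f_v\in\mathbb R^d$. The set $N(v)$ consists of the vertices with an edge into $v$, and an undirected edge counts in both directions. States are functions of a pair $(G,v)$, which we shorten to $v$. The base kernel is now $B_0(v,v')=\langle\mathbf f_v,\mathbf f_{v'}\rangle$. The aggregators are neighbor summation and pooling:

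$$
(Nf)(v)=\sum_{u\in N(v)}f(u),\qquad (Pf)(G)=\sum_{v\in G}f(v).
$$

### 3.1 Random Walk Modules

The random walk kernel sums over walks $x$ in $G$ and $y$ in $G'$, each with $n$ vertices:

$$
K^n_W(G,G')=\lambda^{n-1}\sum_{x,y}\prod_{r=1}^n\langle\mathbf f_{x_r},\mathbf f_{y_r}\rangle. \tag{5}
$$

The matching module is

$$
\mathbf c_1[v]=\mathbf W^{(1)}\mathbf f_v,\qquad
\mathbf c_j[v]=\mathbf W^{(j)}\mathbf f_v\odot\lambda\sum_{u\in N(v)}\mathbf c_{j-1}[u], \tag{6}
$$

with output $\mathbf h_G=\sigma(\sum_v\mathbf c_n[v])$. Let $L_{n,i}$ be the directed path $v_1\to\dots\to v_n$ in which $v_j$ carries the $i$-th row of $\mathbf W^{(j)}$.

**Theorem 3.** *We have $\sum_v\mathbf c_n[v][i]=K^n_W(G,L_{n,i})$. Hence this function of $G$ lies in $\mathcal H(K^n_W)$, and $\mathbf h_G[i]$ lies in $\mathcal H(K^n_{W,\sigma})$.*

### 3.2 Deep Graph Modules

Let $\circ$ denote either addition or pointwise multiplication. The deep network starts from $\mathbf h^{(0)}[v]=\mathbf f_v$ and computes

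$$
\begin{aligned}
\mathbf c^{(l)}_1[v]&=\mathbf W^{(l,1)}\mathbf h^{(l-1)}[v],\\
\mathbf c^{(l)}_j[v]&=\mathbf W^{(l,j)}\mathbf h^{(l-1)}[v]\circ\lambda\sum_{u\in N(v)}\sigma\big(\mathbf c^{(l)}_{j-1}[u]\big),\qquad 1<j\le n,\\
\mathbf h^{(l)}[v]&=\sigma\big(\mathbf U^{(l)}\mathbf c^{(l)}_n[v]\big),
\end{aligned} \tag{7}
$$

with output $\mathbf h_G=\sum_v\mathbf h^{(L)}[v]$. The local kernels start from $K^{(0,n)}_{loc,\sigma}=B_0$ and are defined by

$$
K^{(l,1)}_{loc}=K^{(l-1,n)}_{loc,\sigma},\qquad
K^{(l,j)}_{loc}=K^{(l-1,n)}_{loc,\sigma}\circ\lambda N\big[K^{(l,j-1)}_{loc,\sigma}\big]. \tag{8}
$$

The graph kernel is $K^{(L,n)}=P\big[K^{(L,n)}_{loc,\sigma}\big]$.

**Theorem 4.** *For either choice of $\circ$, all weights, and all $l,j,i$:*

*(i) $c^{(l)}_{j,i}\in\mathcal H(K^{(l,j)}_{loc})$.*

*(ii) $h^{(l)}_i\in\mathcal H(K^{(l,n)}_{loc,\sigma})$.*

*(iii) The function $G\mapsto\mathbf h_G[i]$ lies in $\mathcal H(K^{(L,n)})$.*

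Our $K^{(L,n)}$ is the kernel for which Lei et al. prove the theorem in their Appendix E. Their main text omits the last subscript $\sigma$, which is needed. Indeed, take $n=L=d=1$, unit weights and $\sigma(t)=t^2$. A one-vertex graph then has output $\mathbf f_v^2$, whereas the pre-activation RKHS contains only linear functions of $\mathbf f_v$.

The same appendix sets the order-$j$ states and kernels to zero at vertices that have no walk of length $j$. Our proof works with or without this convention.

## 4 Related Work

**Sequence Networks** The networks, the deep kernels and Theorems 1–4 are due to Lei et al. (2017). The recursion in Section A is the string kernel dynamic program of Lodhi et al. (2002), which Chen et al. (2019) also use for their recurrent kernel networks. One-layer recurrences of this type have been read as weighted automata (Peng et al., 2018) and as rank-one functionals of tensor features (Toth et al., 2021). Fermanian et al. (2021) place continuous-time limits of recurrent networks in the RKHS of a different kernel, based on signatures.

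**Graph Networks** Random walk kernels go back to Gärtner et al. (2003). The recursion in Section D appears in Lei et al. (2017) and Chen et al. (2020). We claim no new idea for the one-layer identities. The simplification concerns Theorems 2 and 4, of which we know no proof other than the original.

**Kernels and Neural Nets** Building a representing vector layer by layer is the method of Zhang et al. (2016), which Lei et al. adapt. Daniely et al. (2016) attach kernels to general computation graphs, and Bietti & Mairal (2019) prove membership and norm bounds for convolutional networks. The proof of Proposition 1(a) is that of Shalev-Shwartz et al. (2011), who treat the logistic sigmoid by approximation.

**Kernel Theory** Our tools are classical. Criterion (1) is the Schur complement form of the fact that $f\in\mathcal H(K)$ exactly when $cK-ff^\top$ is a kernel for some $c>0$ (Aronszajn, 1950; Paulsen & Raghupathi, 2016). Bordering a kernel by one point is familiar from Pick interpolation (Agler & McCarthy, 2002). The closure rules for kernels are found in Schur (1911) and Haussler (1999), and the cases of Lemma 1 with a single sum or product follow from theorems of Aronszajn. Our contribution is the observation that these networks are the borders of their own kernel recursions.

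## 5 Conclusion

A state of a kernel neural network is a column of its kernel. For one layer, the column belongs to a reference sequence or walk. For a deep network, it belongs to one added point. The argument applies to any architecture whose layers are expressions in the sense of Lemma 1. We have not treated gated decay factors, for which Lei et al. state no theorem.

---

# Supplementary Material

## A Proof of Theorem 1

We first write the layer and the kernel with two aggregators, a shift and a decayed sum:

$$
(Sf)(\mathbf x_{1:t})=f(\mathbf x_{1:t-1})\quad(\text{zero if }t=1),\qquad
(Df)(\mathbf x_{1:t})=\sum_{a=1}^t\lambda^{t-a}f(\mathbf x_{1:a}).
$$

Fix a coordinate $i$, and let $g_j$ be the $i$-th coordinate of $\mathbf W^{(j)}\mathbf z$. The recurrence $u=\lambda Su+f$ has the unique solution $u=Df$, so (3) reads

$$
c_{1,i}=Dg_1,\qquad c_{j,i}=D(g_j\cdot Sc_{j-1,i}). \tag{9}
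$$

In (2), group the terms by the last indices $a_j$ and $b_j$. For $j>1$ the exponent splits as

$$
|\mathbf x|-a_1-j+1=(|\mathbf x|-a_j)+\big((a_j-1)-a_1-(j-1)+1\big).
$$

The second summand is the exponent that (2) gives to $(a_1,\dots,a_{j-1})$ in $\mathbf x_{1:a_j-1}$. The same holds for $\mathbf y$. Hence, for any base kernel,

$$
K_1=D[B],\qquad K_j=D\big[B\cdot S[K_{j-1}]\big]. \tag{10}
$$

**Proof:** Take $B=B_0$ and fix the second argument of (10) at $\mathbf w_{i,j}$. This sequence has length $j$, so only $b_j=j$ contributes, and it has weight $1$. Also $B_0(\cdot,\mathbf w_{i,j})=g_j$. Therefore

$$
K_1(\cdot,\mathbf w_{i,1})=Dg_1,\qquad K_j(\cdot,\mathbf w_{i,j})=D\big(g_j\cdot SK_{j-1}(\cdot,\mathbf w_{i,j-1})\big).
$$

This is the recursion (9) that determines $c_{j,i}$. ∎

## B Proof of Lemma 1

Let $*$ be a new point. We use two facts.

*First, $f\in\mathcal H(K)$ if and only if $K$ extends to a kernel $\bar K$ on $X\cup\{*\}$ with $\bar K(p,*)=f(p)$ for $p\in X$.* If $f=\langle\phi(\cdot),w\rangle$, extend the feature map by $\phi(*)=w$. Conversely, a feature map $\phi$ of $\bar K$ restricts to a feature map of $K$, and $f=\langle\phi(\cdot),\phi(*)\rangle$.

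*Second, sums, products, non-negative multiples and aggregates of kernels are kernels.* Each Gram matrix of the result involves finitely many points. On a finite set, the kernels are exactly the finite sums of terms $u(p)u(q)$, and each of the four operations preserves this form.

**Proof:** It suffices to treat one operation at a time. For an activation, the claim is hypothesis (4): if $f=\langle\phi(\cdot),w\rangle$, then $\sigma(f)=\langle\phi_\sigma(\phi(\cdot)),\psi(w)\rangle$.

For any other operation, extend each argument $K_r$ to a kernel $\bar K_r$ whose column at $*$ is $f_r$. Each argument gets its own extension, even if two of the $K_r$ coincide. Extend an aggregator by $(Af)(*)=f(*)$, leaving its other values unchanged.

Now apply the operation to the extended kernels. By the second fact, the result is a kernel, and away from $*$ it equals $E[K_1,\dots,K_m]$. Its column at $*$ is $E(f_1,\dots,f_m)$, because pointwise operations act on each column separately and

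$$
A[\bar K](p,*)=\sum_q a(p,q)\,\bar K(q,*).
$$

The first fact now gives the claim. ∎

## C Proof of Theorem 2

**Proof:** We induct on $l$. Statement (ii) holds for $l=0$, since the coordinates of the last token lie in $\mathcal H(B_0)$.

Assume (ii) for $l-1$, and put $B=K^{(l-1)}_\sigma$. The functions $g_1,\dots,g_n$ of layer $l$ are linear combinations of coordinates of $\mathbf h^{(l-1)}$, so they lie in $\mathcal H(B)$. By (9) and (10), one expression $E_j$ gives both

$$
c^{(l)}_{j,i}=E_j(g_1,\dots,g_j)\qquad\text{and}\qquad K^{(l)}_j=E_j[B,\dots,B].
$$

Lemma 1 yields $c^{(l)}_{j,i}\in\mathcal H(K^{(l)}_j)$. Applying the lemma to a sum of real multiples of these functions gives the rest of (i). Applying it to the activation gives (ii). ∎

**Remark** The corner entry $c$ in (1) bounds the squared norm of the border, and we may start from corners equal to $\|g_r\|^2$. Aggregators leave the corner unchanged and products multiply corners. So the same proof gives $\|c^{(l)}_{j,i}\|\le\prod_{r\le j}\|g_r\|_{\mathcal H(B)}$.

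## D Proof of Theorem 3

**Proof:** Let $R_j(v,v')$ be the sum (5) of order $j$, restricted to walks ending at $v$ and $v'$. Removing the last vertex of each walk gives $R_1=B_0$ and $R_j=B_0\cdot\lambda N[R_{j-1}]$.

Let $g_j(v)$ be the $i$-th coordinate of $\mathbf W^{(j)}\mathbf f_v$. In $L_{n,i}$ we have $B_0(\cdot,v_j)=g_j$, and $N(v_j)=\{v_{j-1}\}$ for $j>1$. Thus

$$
R_1(\cdot,v_1)=g_1,\qquad R_j(\cdot,v_j)=g_j\cdot\lambda NR_{j-1}(\cdot,v_{j-1}).
$$

This is (6), so $c_{n,i}=R_n(\cdot,v_n)$. The only walk with $n$ vertices in $L_{n,i}$ ends at $v_n$, so summing over the vertices of $G$ gives the identity. A column of $K_W^n$ lies in its RKHS, and (4) gives the claim about $\mathbf h_G$. ∎

## E Proof of Theorem 4

**Proof:** Again (ii) holds for $l=0$. Assume it for $l-1$, put $B=K^{(l-1,n)}_{loc,\sigma}$, and let $g_j\in\mathcal H(B)$ be the $i$-th coordinate of $\mathbf W^{(l,j)}\mathbf h^{(l-1)}$. Consider the expressions

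$$
E_1=g_1,\qquad E_j=g_j\circ\lambda N\sigma(E_{j-1}).
$$

By (7), $E_j$ evaluates to $c^{(l)}_{j,i}$. By (8), it evaluates to $K^{(l,j)}_{loc}$ when each $g_r$ is replaced by $B$. Lemma 1 gives (i).

Each coordinate of $\mathbf U^{(l)}\mathbf c^{(l)}_n$ then lies in the vector space $\mathcal H(K^{(l,n)}_{loc})$. Applying the lemma to $\sigma$ gives (ii), and applying it to $P$ gives (iii). ∎

**Remark** Setting the order-$j$ states and kernels to zero at certain vertices amounts to multiplying by an indicator function, which is an aggregator. Inserting it in $E_j$ proves the theorem under that convention.

## F Proof of Proposition 1

**Proof of (a):** The two kernels have the form $\sum_m\gamma_m\langle z,z'\rangle^m$, with $\gamma_m=|\beta_m|$ and $\gamma_m=2^{-m-1}$ respectively. Omitting the indices with $\gamma_m=0$, put

$$
\phi_\sigma(z)=\bigoplus_m\sqrt{\gamma_m}\,z^{\otimes m},\qquad
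\psi(w)=\bigoplus_m\frac{\beta_m}{\sqrt{\gamma_m}}\,w^{\otimes m}.
$$

Since $|\beta_m|^{1/m}\to0$, both vectors have finite norm on the stated domains. Their inner product is $\sigma(\langle z,w\rangle)$. ∎

**Proof of (b):** We have $\sigma(t)=e^{t/2}/(2\cosh(t/2))$. The classical Fourier integral $\int_{\mathbb R}e^{\mathrm i\xi t}\,d\xi/\cosh(\pi\xi)=1/\cosh(t/2)$ therefore gives

$$
\sigma(t)=\int e^{st}\,d\mu(\xi),\qquad s=\tfrac12+\mathrm i\xi,\qquad d\mu=\frac{d\xi}{2\cosh\pi\xi}.
$$

Note that $I=\int e^{|s|}d\mu$ is finite.

By separability, we can partition $H$ into cells $C_1,C_2,\dots$ such that $C_a$ lies within distance $1$ of a point $p_a$. For $w\in C_a$ and $z\in C_b$, put $w'=w-p_a$ and $z'=z-p_b$. Then

$$
\langle z,w\rangle=\langle z,p_a\rangle+\langle p_b,w'\rangle+\langle z',w'\rangle.
$$

Let $F$ be the complexification of $\bigoplus_mH^{\otimes m}$, and put $e_s(u)=\bigoplus_m(\sqrt s)^m u^{\otimes m}/\sqrt{m!}$, with the principal square root. Define two elements of $L^2(\mu;F)$ by

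$$
\phi_{ab}(z)=e^{s\langle z,p_a\rangle}e_s(z'),\qquad
\psi_{ab}(w)=\overline{e^{s\langle p_b,w'\rangle}e_s(w')}.
$$

Their inner product is $\int e^{s\langle z,w\rangle}d\mu=\sigma(\langle z,w\rangle)$. This stays true when we make $L^2(\mu;F)$ a real Hilbert space by taking the real part of the inner product. Their squared norms are at most $Ie^{\langle z,p_a\rangle}$ and $Ie^{\langle p_b,w'\rangle}$. So both norms are bounded on the two cells by a constant $M_{ab}>0$.

It remains to join the cells. Put $\tau_{ab}=2^{-b}/M_{ab}$ if $a\le b$, and $\tau_{ab}=2^aM_{ab}$ if $a>b$. In the direct sum of copies of $L^2(\mu;F)$ indexed by pairs $(a,b)$, define:

- for $w\in C_a$, the vector $\psi(w)$ with entry $\tau_{ab}\psi_{ab}(w)$ at $(a,b)$ for every $b$, and zero elsewhere;
- for $z\in C_b$, the vector $\phi_\sigma(z)$ with entry $\phi_{ab}(z)/\tau_{ab}$ at $(a,b)$ for every $a$, and zero elsewhere.

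With finitely many exceptions, these entries have norms at most $2^{-b}$ and $2^{-a}$ respectively, so both vectors have finite norm. They overlap only at $(a,b)$, which proves (4). ∎

The space just built is separable. Sums, products and aggregates of kernels with separable feature spaces again have separable feature spaces. Hence (b) applies at every layer.

**Remark** The inverse-polynomial kernel cannot be used in (b). For $H=\mathbb R$, its RKHS consists of the series $\sum_m\theta_m2^{-(m+1)/2}z^m$ with $\theta\in\ell^2$, all of which are holomorphic in the disc $|z|<\sqrt2$. The function $1/(1+e^{-3z})$ has a pole at $\mathrm i\pi/3$, inside that disc.
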